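\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf Self-organized criticality in a lattice neural network with locally shared synaptic plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stochastic network of excitatory neurons on a $d$-dimensional lattice whose input synapses follow an anti-Hebbian rule. The firing rate is monotone, and subadditive in the number of active neighbors. The allowed range of weights contains the critical weight in its interior. Each weight is shared by about $N$ neurons, through an axonal arbor or by nearest-neighbor exchange. We take the limit of slow plasticity and weak drive with $N\gg gS+\log S$, where $g$ is the learning rate and $S\to\infty$ is the ratio of the target activity to the spontaneous firing rate. We prove that the weights then concentrate, on average over space and time, at the critical point of the absorbing-state transition. This holds in every dimension, uniformly in the size of the network and in its initial state. The avalanche started by a typical spontaneous spike converges in total variation to the critical avalanche, whose size is finite but has no moment of order $1/2$. For a linear firing rate the limit is the cluster of the critical contact process, that is, of directed percolation. For a linear rate and a single, mostly silent population, the condition on $N$ is also necessary.
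\end{abstract}

\section{Introduction}

Bak, Tang and Wiesenfeld (1988) proposed that a slowly driven system can find a critical state by itself, a phenomenon they named {\it self-organized criticality} (SOC). Sornette, Johansen and Dornic (1995), Gil and Sornette (1996) and Dickman, Vespignani and Zapperi (1998) explained it as a feedback: a weak drive holds an order parameter just above zero, and this should hold the control parameter at an ordinary phase transition. To establish this picture in a given model one must show (1) that the control parameter converges to the {\it critical value} of the model without feedback, and (2) that the avalanches converge to the {\it critical avalanches} of that model.

Cowan, Neuman and van Drongelen (2012) proposed that an anti-Hebbian input synapse provides this feedback in a network of excitatory neurons. Their mean-field equations cycle around a hysteresis loop. From a renormalization group calculation they predicted that the network with intrinsic noise would show {\it directed percolation} (DP), and they left this prediction open. Related mechanisms have been studied by simulation and mean-field theory by Levina, Herrmann and Geisel (2007), by Zierenberg, Wilting and Priesemann (2018) and, with a diffusing synaptic resource, by Virkar {\it et al.}\ (2016, 2018). Bonachela and Mu\~noz (2009) argued that such non-conservative systems generically sweep back and forth across the transition without settling on it.

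There are proofs of SOC for mean-field models (R\'ath and T\'oth 2009, Cerf and Gorny 2016), for static lattice models with a global feedback (Cerf and Forien 2019, Forien 2020), and for dynamics that select a global minimum at each step (H\'enard 2026). For a local dynamics with an absorbing-state transition, the strongest results we know are those of Hoffman, Johnson, Junge and Meisel (2026). They obtain (1), and heavy-tailed avalanches, for activated random walk in one dimension.

In this paper we prove (1) and (2), in every dimension, for a lattice version of the network of Cowan {\it et al.} We assume a monotone subadditive firing rate, slow plasticity, weak drive, and enough local sharing of weights. The precise statement is Theorem~\ref{thm:main}. We know of no earlier proof that a local dynamics on a finite-dimensional lattice tunes itself to the critical point of DP.

\subsection{The network}

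The neurons occupy the torus $V=(\Z/L\Z)^d$, $d\ge1$. Neuron $x$ is active ($\eta_x=1$) or quiescent ($\eta_x=0$). It has $k_x$ active nearest neighbors and an input weight $w_x\in[0,W]$. Its transitions are
\begin{equation}
1\to0\ \text{ at rate }\alpha>0,\qquad 0\to1\ \text{ at rate }h+F(k_x,w_x),
\end{equation}
where $h$ is the rate of spontaneous spikes.

The {\it frozen network} with weight $v$ is the same process on $\Z^d$ with $h=0$ and $w_x\equiv v$. We write $\xi^A_s$ for its active set at time $s$ when it starts from $A$, and $\xi_s=\xi_s^{\{0\}}$. It {\it survives} if $\xi_s\neq\emptyset$ for all $s$. The {\it critical weight} $w_c$ is the infimum of the $v$ for which survival has positive probability. We assume throughout:
\begin{itemize}
\item[(F1)] $F(0,w)=0$. The function $F\geq 0$ is nondecreasing in $k$, and for $k\ge1$ it is continuous and strictly increasing in $w$.
\item[(F2)] $F(j+k,w)\le F(j,w)+F(k,w)$ whenever $j+k\le 2d$.
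\item[(F3)] $0<w_c<W$.
\end{itemize}

If the input sets the {\it gain}, then $F=f(kw)$, and (F1) and (F2) hold for every continuous, strictly increasing, concave $f$ with $f(0)=0$. For $F=kw$ the frozen network is the {\it contact process}, which is DP in continuous time, and (F3) holds once $W$ is large enough.

If the input supplies a {\it current}, as in Cowan {\it et al.}, then $F=f(Jk+w)$. Take a continuous sigmoid $f$ that vanishes up to the threshold $W$ and increases strictly beyond it. Take a recurrent weight $J>W$ with $f(J)\ge\frac12\sup f$. Then (F1) and (F2) hold. The critical value of $\alpha$ at weight $v$ is positive and finite, by comparison with contact processes. It increases strictly with $v$, since multiplying $F$ by a constant multiplies it by the same constant. So (F3) holds for an open interval of $\alpha$.

\subsection{From rates to Poisson marks}

Let $F_*=\max F$ and $Q_r=\{-r,\dots,r\}^d$. Give each neuron independent Poisson processes of {\it death marks} (rate $\alpha$), spontaneous spikes (rate $h$) and {\it birth marks} (rate $F_*$). Each birth mark has a uniform label in $[0,F_*]$, and activates $x$ if the label is less than $F(k_x,w_x)$. We build all processes from these marks. By (F1), larger weights and larger initial sets give larger active sets. A frozen network is {\it confined} to a set if all neurons outside the set are held quiescent.

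Fix an interval $(s,s+T]$. The {\it influence set} $I_x$ consists of those $y$ for which there is a nearest-neighbor path $y=x_0,\dots,x_n=x$, $n\geq0$, with birth marks at $x_1,\dots,x_n$ at increasing times in the interval. Whatever the weights, $x$ can be active during the interval only if some neuron of $I_x$ is active at time $s$ or has a spontaneous spike in the interval. The expected number of such paths with $n$ steps is $(2dF_*T)^n/n!$. Hence, uniformly in $L$,
\begin{equation}
\E|I_x|\le C_T,\qquad \lim_{r\to\infty}\E\big[|I_x|\,;\,I_x\not\subset x+Q_r\big]=0 .
\label{eq:infl}
\end{equation}
Constants $c,C>0$ may change from line to line. They never depend on $L$, on the initial state, or on the parameters in the limit (\ref{eq:limit}) below.

\subsection{The critical point and directed percolation}

The avalanche of the frozen network is the set $\{(x,s):x\in\xi_s\}$, and its {\it size} is $Z=\int_0^\infty|\xi_s|\,ds$.

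\begin{proposition}\label{prop:frozen}
For every weight $v$ and finite set $A$,
\begin{equation}
\PP(x\in\xi^A_s)\le\sum_{y\in A}\PP(x\in\xi^{\{y\}}_s).
\label{eq:sub}
\end{equation}
\begin{itemize}
\item[(i)] If $v<w_c$, then $\E Z<\infty$.
\item[(ii)] If $v=w_c$, the avalanche is almost surely bounded, and $1-\E e^{-\gamma Z}\ge c\sqrt\gamma$ for $0<\gamma\le1$. In particular $\E Z^{1/2}=\infty$.
\item[(iii)] If $v>w_c$, there are $c,C>0$ with the following property. Every cube of side $R\ge C$ contains at least $cR^d$ sites $y$ such that the network confined to the cube satisfies
\[
\E\int_0^T|\xi^{\{y\}}_s|\,ds\ge cR^dT\qquad\text{for } CR\le T\le e^{cR^d}.
\]
\end{itemize}
\end{proposition}

For the contact process these facts are known; see Bezuidenhout and Grimmett (1990, 1991), Liggett (1999) and Aizenman and Jung (2007). Extinction at the critical point of attractive systems is due to Bezuidenhout and Gray (1994). Related sharpness theorems are given by B\'erard, Dembin and Mar\^ech\'e (2025), for the threshold of ergodicity, and by Campailla and Swart (2026), for additive systems. Our network need not be additive, so we prove the proposition in the appendix.

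\section{Adding synaptic plasticity}

With a steady input, the rule of Cowan {\it et al.}, which follows Vogels {\it et al.}\ (2011), depresses a weight $u$ in proportion to the postsynaptic activity $n$ and potentiates it at a rate independent of $n$. We write it as
\begin{equation}
\frac{du}{ds}=g\,[\rho\,a(u)-b(u)\,n].
\label{eq:rule}
\end{equation}
Here $g$ is the learning rate and $\rho\le 1$ sets the target activity. The functions $a,b:[0,W]\to[0,1]$ are Lipschitz, $a$ vanishes exactly at $W$, and $b$ vanishes exactly at $0$. This keeps $u$ in $[0,W]$. The original rule corresponds to $a$ affine and $b=1$ away from the two ends. We treat the weights as continuous variables driven by the random activity. The rule contains no information about $w_c$.

We consider two ways in which about $N=\ell^d$ neurons can share a weight.

\medskip\noindent{\bf (A) Arbors.} Let the integer $\ell$ divide $L$. An input fiber with weight $u_j$ arrives at each $j\in\ell\Z^d/L\Z^d$. Its arbor $K_j(x)$ is the periodization of $\prod_i(1-|x_i-j_i|/\ell)_+$, so that $\sum_jK_j(x)=1$ and $\sum_xK_j(x)=N$. We set
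\[
w_x=\sum_jK_j(x)u_j,\qquad n_j=\frac1N\sum_xK_j(x)\eta_x ,
\]
and each pair $(u_j,n_j)$ obeys equation (\ref{eq:rule}). The case $L=\ell$ is a single population with a single modifiable synapse.

\medskip\noindent{\bf (E) Exchange.} Each neuron has its own weight and exchanges it with its neighbors:
\[
\frac{dw_x}{ds}=g\,[\rho\,a(w_x)-b(w_x)\eta_x]+D\sum_{y\sim x}(w_y-w_x).
\]
We put $\ell=\sqrt{D/g}$ and assume $L\ge\ell$. This is a nearest-neighbor Markov process, and a lattice analog of the model of Virkar {\it et al.}

\subsection{Separating the time scales}

Let $h>0$ and $S=\rho/h$. For a quantity $Y_x(s)$ write
\[
\av{Y}=\frac1{t|V|}\sum_{x\in V}\int_0^t\E\,Y_x(s)\,ds .
\]
We fix $d,\alpha,F,a,b$ and take any sequence of networks along which
\begin{equation}
\rho\to0,\qquad S\to\infty,\qquad \ell\to\infty,\qquad g\ell\to0,\qquad g\rho\,t\to\infty .
\label{eq:limit}
\end{equation}
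The first two conditions say that the drive is weak. The fourth says that weights change little while activity travels a distance $\ell$. The last gives the weights time to move, since potentiation has rate at most $g\rho$. The sizes $L\geq\ell$ and the initial distributions are {\it arbitrary}. In particular $\av{\cdot}$ may be the spatial mean in any stationary state.

To define a {\it typical avalanche}, choose $(x,s)$ uniformly in $V\times[0,t]$, activate $x$ at time $s$, and let the plastic network run. Spontaneous spikes are Poisson, so this is the network seen from a typical spontaneous spike. The avalanche is the set of space-time points reached from $(x,s)$ by paths that move forward in time, jump between neighbors, and stay on active neurons. We translate $(x,s)$ to the origin.

\begin{theorem}\label{thm:main}
Assume (F1)--(F3), either rule (A) or rule (E), the limit (\ref{eq:limit}), and
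\begin{equation}
\frac{gS+\log S}{N}\to0 .
\label{eq:size}
\end{equation}
\begin{itemize}
\item[(1)] The weights converge to the critical weight, both at a typical neuron and at a typical active neuron:
\[
\av{|w-w_c|}\to0,\qquad\frac{\av{\eta\,|w-w_c|}}{\av\eta}\to0 .
\]
Moreover $\av\eta/\rho\to a(w_c)/b(w_c)$.
\item[(2)] The law of the typical avalanche converges in total variation to the law of the avalanche of the frozen network at $w_c$.
\end{itemize}
\end{theorem}

For $F=kw$ the limit in (2) is the critical DP cluster. In general it has the heavy tail given in Proposition~\ref{prop:frozen}(ii).

No order of limits is imposed and no ratio is tuned. For example, use rule (E) with any fixed $D>0$, and let $g\to0$ with $\rho=g^{p}$, $S=g^{-q}$ and $t\gg1/(g\rho)$. The theorem then covers all $p>0$ and $0<q<1+d/2$. If learning is slow enough that $gS$ stays bounded, it needs only $N\gg\log S$. The activity per spontaneous spike, which is of order $S$, can thus be almost exponentially larger than the population sharing a weight.

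\section{Deriving estimates for the weights}

The difficulty is that activity is rare. The weights could be subcritical almost all the time, with all activity confined to brief supercritical episodes. We therefore compare the weights seen by a typical neuron with those seen by an active one, keeping all errors small relative to $\rho$.

Throughout this section we assume (\ref{eq:limit}) and put $m=\av\eta$. For a bounded quantity, shifting time by $O(1/g)$ or discarding an initial interval of that length changes $\av{\cdot}$ by $O(1/(gt))=o(\rho)$.

\subsection{The weights vary slowly}

\begin{lemma}\label{lem:flat}
For every pattern of activity and all $s,s'\ge1/g$,
\[
|w_y(s')-w_x(s)|\le C\big(|x-y|/\ell+\sqrt{g|s'-s|}\,\big).
\]
\end{lemma}

\begin{proof}
Under (A) this follows from $|du_j/ds|\le g$, the form of $K_j$, and $0\le u_j\le W$. Under (E), $w$ solves the lattice heat equation with a source bounded by $g$. The one-dimensional heat kernel at time $\theta$ is unimodal, with maximum at most $C(D\theta)^{-1/2}$. So the gradient of the kernel on $V$ has $\ell^1$ norm at most $C(D\theta)^{-1/2}$. Duhamel's formula over a time $1/g$ gives
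\[
|\nabla w(s)|\le C(D/g)^{-1/2}+Cg\int_0^{1/g}(D\theta)^{-1/2}d\theta\le C/\ell .
\]
A second application gives $|w_x(s+\theta)-w_x(s)|\le C\ell^{-1}\sqrt{D\theta}+g\theta=C\sqrt{g\theta}+g\theta$. This suffices because $w$ is bounded.
\end{proof}

\subsection{Potentiation balances depression}

Under (A), averages of functions of $(u,n)$ are taken over fibers instead of neurons. Under (E) we put $(u,n)=(w,\eta)$. In both cases
\begin{equation}
\av n=m,\qquad\av{nu}=\av{\eta w}.
\label{eq:transfer}
\end{equation}

\begin{lemma}\label{lem:balance}
For every continuous nondecreasing function $\varphi$,
\begin{equation}
\av{\varphi(u)\,b(u)\,n}\le\rho\,\av{\varphi(u)\,a(u)}+o(\rho).
\label{eq:balance}
\end{equation}
Under (A) there is equality for every continuous $\varphi$.
\end{lemma}

\begin{proof}
Let $\Phi'=\varphi$, and differentiate $\sum\Phi(u)$ in time. The plasticity rule contributes $g\sum\varphi(u)[\rho a(u)-b(u)n]$. Exchange, if present, contributes
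\[
-D\sum_{\text{edges }xy}(\varphi(w_x)-\varphi(w_y))(w_x-w_y)\le0.
\]
Integrate over $[0,t]$ and average. Since $\Phi$ is bounded, the boundary term is $O(1/(gt))$.
\end{proof}

Roughly, equation (\ref{eq:balance}) says that active neurons cannot see larger weights than typical neurons do.

\subsection{Subcritical regions carry little activity}

\begin{lemma}\label{lem:low}
We have $m=O(\rho)$ and $\av{\eta\,(w_c-w)_+}=o(\rho)$.
\end{lemma}

\begin{proof}
Fix $0<v<v'<w_c$ and $\varepsilon>0$. In this proof $\xi$ has weight $v'$. By Proposition~\ref{prop:frozen}(i) there is $T$ with $\E|\xi_T|\le\varepsilon$. Let $B_x=x+Q_{\lfloor\kappa\ell\rfloor}$ and $s\ge1/g$. For $\kappa$ small and far enough along the sequence, Lemma~\ref{lem:flat} shows that $w_x(s+T)\le v$ implies $w\le v'$ on all of $B_x\times[s,s+T]$.

Suppose that $\eta_x(s+T)=1$ and $w_x(s+T)\le v$. Then one of three things happens.
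\begin{itemize}
\item A neuron of $I_x$ has a spontaneous spike during $(s,s+T]$.
\item $I_x\not\subset B_x$, and a neuron of $I_x$ is active at time $s$.
\item The frozen network confined to $B_x$, started at time $s$ from the active neurons of $B_x$, contains $x$ at time $s+T$.
\end{itemize}
Indeed, if the first two fail then $I_x\subset B_x$, and the third follows by comparing the two processes at each mark that can influence $x$, in order of time.

The marks after time $s$ are independent of the state at time $s$. So by (\ref{eq:infl}) and (\ref{eq:sub}), the three events have total probability at most
\[
C_TTh+\sum_y\E\eta_y(s)\,\PP(y\in I_x,\ I_x\not\subset B_x)+\sum_{y\in B_x}\E\eta_y(s)\,\PP(x-y\in\xi_T).
\]
Average over $x$ and $s$, using the translation invariance of the marks and (\ref{eq:infl}). Since $h=o(\rho)$, we get
\[
\av{\eta\,\one\{w\le v\}}\le(\varepsilon+o(1))\,m+o(\rho).
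\]
As $\varepsilon$ and $v$ are arbitrary, $\av{\eta(w_c-w)_+}=o(m+\rho)$.

Now $u\le w_c/2+Cb(u)$ on $[0,W]$. By (\ref{eq:transfer}), and (\ref{eq:balance}) with $\varphi=1$,
\[
w_cm-o(m+\rho)\le\av{nu}\le w_cm/2+C\rho .
\]
Hence $m=O(\rho)$, and both claims follow.
\end{proof}

\subsection{Supercritical regions are rare}

\begin{lemma}\label{lem:high}
If (\ref{eq:size}) holds, then $\av{(u-w_c)_+}\to0$.
\end{lemma}

\begin{proof}
Fix $v\in(w_c,W)$ and $\delta>0$. Let $\Lambda_x$ be the cube of side $R=\lfloor\kappa\ell\rfloor$ with lowest corner $x$. Put $T=\min(\kappa/g,\,e^{cR^d})$, with $c$ from Proposition~\ref{prop:frozen}(iii). Since $g\ell\to0$ and $R\to\infty$, eventually $T\ge CR$. For $\kappa$ small and $s\ge1/g$, Lemma~\ref{lem:flat} shows that $w_x(s)>v+\delta$ forces $w\ge v$ on $\Lambda_x\times[s,s+2T]$, whatever the later marks are.

With probability at least $c\min(1,hNT)$, one of the sites of $\Lambda_x$ given by Proposition~\ref{prop:frozen}(iii) has a spontaneous spike during $[s,s+T]$. Start the frozen network with weight $v$, confined to $\Lambda_x$, from the first such spike. If $w_x(s)>v+\delta$, the plastic network dominates it up to time $s+2T$. Therefore
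\[
\E\int_s^{s+2T}\sum_{y\in\Lambda_x}\eta_y(s')\,ds'\ \ge\ c\,\PP(w_x(s)>v+\delta)\,\min(1,hNT)\,R^dT .
\]
Average over $x$ and $s$, and use $m=O(\rho)$. This gives
\[
\av{\one\{w>v+\delta\}}\le o(1)+\frac{C\rho}{\min(1,hNT)}\le o(1)+C\Big(\rho+\frac{gS}N+Se^{-cN}\Big)\to0 .
\]
This proves the lemma under (E). Under (A), if $u_j>v+2\delta$ then $w>v+\delta$ on a fixed fraction of the $N$ neurons in the cube of side $\ell$ centered at $j$. So the same conclusion holds for $u$.
\end{proof}

\section{Combining the estimates}

\subsection{Convergence of the weights}

We prove part (1) of Theorem~\ref{thm:main}. Take $\varphi=(u-w_c)_+$ in (\ref{eq:balance}). The function $b$ is bounded below on $[w_c,W]$, so Lemma~\ref{lem:high} gives $\av{n(u-w_c)_+}=o(\rho)$. By (\ref{eq:transfer}) and Lemma~\ref{lem:low}, $\av{n(u-w_c)}\ge-o(\rho)$. Together these give
\begin{equation}
\av{n\,|u-w_c|}=o(\rho).
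\label{eq:palm}
\end{equation}
Next take $\varphi=-(w_c-u)_+$. Then
\[
\rho\,\av{(w_c-u)_+\,a(u)}\le\av{(w_c-u)_+\,b(u)\,n}+o(\rho)=o(\rho).
\]
Since $a$ is bounded below on $[0,w_c]$, we have $\av{(w_c-u)_+}\to0$. With Lemma~\ref{lem:high} this gives
\begin{equation}
\av{|u-w_c|}\to0.
\label{eq:typical}
\end{equation}

Under (A), $|w_x-w_c|\le\sum_jK_j(x)|u_j-w_c|$. So under either rule, (\ref{eq:palm}) and (\ref{eq:typical}) give $\av{\eta|w-w_c|}=o(\rho)$ and $\av{|w-w_c|}\to0$. Finally, the choices $\varphi=\pm1$ give $\av{b(u)n}=\rho\av{a(u)}+o(\rho)$. As $a$ and $b$ are Lipschitz, it follows that $b(w_c)m=\rho a(w_c)+o(\rho)$. \qed

\subsection{Convergence of the avalanches}

We prove part (2). Fix $\varepsilon>0$. By Proposition~\ref{prop:frozen}(ii) there are $r$ and $T$ such that the critical avalanche lies in $Q_{r-1}\times[0,T)$ with probability at least $1-\varepsilon$. Start it at the random point $(x,s)$, using the marks of the plastic network in the window $(x+Q_r)\times(s,s+T]$. Choose $\delta>0$ so that, with probability at least $1-\varepsilon$, no label in the window is within $\delta$ of any of the numbers $F(k,w_c)$.

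Two further events have probability tending to one. First, $|F(k,w_y(s'))-F(k,w_c)|<\delta$ for all $k$, throughout the window. This follows from part (1) and Lemma~\ref{lem:flat}, which is unaffected by the added spike. Second, no neuron of $\bigcup_{y\in x+Q_r}I_y$ is active just before time $s$ or has a spontaneous spike in $(s,s+T]$. By (\ref{eq:infl}) this fails with probability at most $C_{r,T}(m+h)$.

Suppose all four events occur. Any activity that affects the window then descends from $(x,s)$. Such activity cannot enter from outside $x+Q_r$ unless a neuron of $x+(Q_r\setminus Q_{r-1})$ was active earlier. By induction over the marks, the plastic and frozen networks agree in the window, so their avalanches coincide. The total variation distance is therefore at most $2\varepsilon+o(1)$. \qed

\subsection{A single population}

Neither term of (\ref{eq:size}) can be weakened in a theorem that is uniform in $L$.

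\begin{theorem}\label{thm:converse}
Let $F=kw$ with (F3), and use rule (A) with $L=\ell$. Assume (\ref{eq:limit}) and $N\rho\to0$. Then $\av{|w-w_c|}\to0$ if and only if (\ref{eq:size}) holds.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. Suppose that $\av{|w-w_c|}\to0$. There is a single weight $w=u$. Lemma~\ref{lem:low} did not use (\ref{eq:size}), so $Nm\to0$, and the network is silent for a fraction $1-o(1)$ of the time.

Suppose that $gS\ge cN$ along a subsequence. A silent network then stays silent for a further time $1/(g\rho)$ with probability $e^{-N/(gS)}\ge e^{-1/c}$. During that time a weight near $w_c$ rises by a fixed positive amount, since $a(w_c)>0$. As $1/(g\rho)=o(t)$, this contradicts $\av{|w-w_c|}\to0$. So $gS=o(N)$. In particular $1/t\le g\rho\le hN$ eventually.

Now suppose that $S\ge e^{cN}$ along a subsequence, and fix $\varepsilon>0$. The contact process is self-dual (Liggett 1999): its density at time $T$, started from the fully active state, equals the probability that activity from one site lasts until $T$. By Proposition~\ref{prop:frozen}(ii) and (\ref{eq:infl}), there are $T$ and $\delta>0$ for which this density is below $\varepsilon$ at weight $w_c+2\delta$ on all large tori.

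If $w(s)\le w_c+\delta$, then $w\le w_c+2\delta$ up to time $s+T$, since $g\to0$. With probability at least $1/3$ there is no spontaneous spike in $[s,s+T+1]$ and at most $2\varepsilon N$ neurons are active at time $s+T$. With conditional probability at least $e^{-C\varepsilon N}$, each of them then has a death mark within unit time, while neither they nor their neighbors have a birth mark. Here $C$ does not depend on $\varepsilon$. So the probability $P_0(s)$ of silence satisfies
\[
P_0(s+T+1)-P_0(s)\ge\tfrac13e^{-C\varepsilon N}\,\PP\big(n(s)>0,\ w(s)\le w_c+\delta\big)-hN(T+1).
\]
The time average of the left side is at most $(T+1)/t\le hN(T+1)$. If $C\varepsilon<c$, it follows that
\[
\av{n\,\one\{w\le w_c+\delta\}}\le6(T+1)\,\rho\,Ne^{(C\varepsilon-c)N}=o(\rho).
\]
But equality in (\ref{eq:balance}), with $\varphi=(w_c+\delta-u)_+$, gives $\av{\varphi\,b\,n}=\rho\,\delta\,a(w_c)+o(\rho)$. This is a contradiction.
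\end{proof}

\subsection{Weaker exchange on a large network}

Under rule (E), a large network can need less sharing than (\ref{eq:size}) asks for. Take $\varphi(w)=w$ in the proof of Lemma~\ref{lem:balance} and keep the exchange term. This gives $\av{|\nabla w|^2}\le C\rho/\ell^2$. By the Cauchy--Schwarz inequality along paths and a union bound, the weights in a cube of side $R$ then differ by more than $\delta/2$ with averaged probability at most $C_\delta R^{d+2}\rho/\ell^2$.

The proof of Lemma~\ref{lem:high} can be run with such a cube, and with $R^d$ in place of $N$. So under (E), Theorem~\ref{thm:main} remains true if (\ref{eq:size}) is replaced by the existence of $R\le L/3$ with
\[
gR\to0,\qquad R^{d+2}\rho/\ell^2\to0,\qquad(gS+\log S)/R^d\to0 .
\]
For example, let $\rho=g^p$ and $S=g^{-q}$ with $p>0$ and $0<q\le1$, and take $R=\lceil\log^2g\rceil$. If $L\ge3R$, then $\ell$ may tend to infinity arbitrarily slowly.

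\section{Inhibitory inputs}

Suppose the modifiable synapse is inhibitory, so that the firing rate decreases with its weight $\tilde u$. Put $u=W-\tilde u$. The Hebbian rule
\[
\frac{d\tilde u}{ds}=g\,[\,b(W-\tilde u)\,n-\rho\,a(W-\tilde u)\,]
\]
is then equation (\ref{eq:rule}), and both forms of sharing are unchanged by the substitution. So Theorem~\ref{thm:main} also covers the inhibitory synapse of Cowan {\it et al.}, whenever the firing rate satisfies (F1)--(F3) in the new variable.

\section{Conclusion}

Under the hypotheses of Theorem~\ref{thm:main}, plasticity brings the stochastic lattice network to its true critical point, and no macroscopic hysteresis loop remains. Three facts account for this. Activity cannot persist where the weights are subcritical. Weights cannot often be supercritical without producing too much activity. The balance between potentiation and depression then forces typical neurons and active neurons to see the same weights. For a linear firing rate the avalanches are those of critical DP, which confirms the prediction of Cowan {\it et al.}\ in this setting.

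The theorem gives no rate of convergence. It concerns a vanishing learning rate, so it does not conflict with the quasi-criticality that Bonachela and Mu\~noz describe at fixed dissipation. For nonlinear $F$ we have identified the limiting avalanche, but have not shown that its exponents equal those of the contact process. Weights that are not shared at all, and cooperative firing rates that violate (F2), are not covered.

\appendix
\section{Appendix: the frozen network}

Here we prove Proposition~\ref{prop:frozen}. Symbols introduced in the appendix are local to it.

\subsection{Subadditivity}

This property goes back to Harris (1974). We couple three copies $\xi,\xi',\xi''$, started from $A\cup B$, $A$ and $B$, so that $\xi\subset\xi'\cup\xi''$ at all times. All three use the same death marks. Consider a site outside $\xi'\cup\xi''$, with neighbor counts $k,k',k''$. Then $k\le k'+k''$, so $F(k,v)\le F(k',v)+F(k'',v)$. Let $\xi'$ and $\xi''$ give birth there independently, and let each such birth also occur in $\xi$ with probability $F(k,v)/[F(k',v)+F(k'',v)]$. At all other sites let the births be independent. Each copy has the correct rates, and the inclusion is preserved.

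This proves (\ref{eq:sub}). It also gives $\E|\xi_{s+s'}|\le\E|\xi_s|\,\E|\xi_{s'}|$.

\subsection{From a martingale to a differential inequality}

We derive inequalities of the type introduced by Aizenman and Barsky (1987), and integrate them as they did. A martingale replaces the use of percolation paths.

Fix $v>0$ and use birth rates $\lambda F(k,v)$ with $1\le\lambda\le2$. Kill the whole process at rate $\gamma|\xi_s|$. Let $U(A)$ be the probability, starting from $A$, of reaching $\emptyset$ before being killed, and put $M=1-U(\{0\})=1-\E e^{-\gamma Z}$. The function $1-e^{-\gamma z}$ is increasing and subadditive, so monotonicity and the coupling above give
\begin{equation}
0\le U(A)-U(A\cup\{x\})\le M .
\label{eq:jump}
\end{equation}
Let $G(A)$ be the expected time that the killed process from $\{0\}$ spends in $A\ne\emptyset$. Then $\sum_AG(A)\gamma|A|=M$. With $q(A,A')$ the transition rates, define
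\[
\Sigma_\pm=\sum_AG(A)\sum_{|A'|=|A|\pm1}q(A,A')\,|U(A')-U(A)|,\qquad\Sigma_0=\sum_AG(A)\,\gamma|A|\,U(A).
\]
The total jump rate from $A$ is at most $C|A|$. So $\Sigma_\pm\le CM^2/\gamma$ by (\ref{eq:jump}), and $\Sigma_0\le M$.

Set $U=0$ in the killed state. Then $\mathcal LU=0$ for the generator $\mathcal L$, and summing this against $G$ gives $\Sigma_-=\Sigma_++\Sigma_0$. If $\tilde{\mathcal L}$ and $\tilde U$ belong to other parameter values, Dynkin's formula gives
\[
\tilde U(\{0\})-U(\{0\})=\sum_AG(A)\,(\tilde{\mathcal L}-\mathcal L)\tilde U(A).
\]
The same formula from other initial sets shows that each $U(A)$ is continuous in the parameters. Dominated convergence now gives $\lambda\partial_\lambda M=\Sigma_+$ and $\gamma\partial_\gamma M=\Sigma_0$.

Along the killed process, $U$ is a bounded martingale that ends at $0$ or $1$. Its variance is the expected sum of its squared jumps. By (\ref{eq:jump}),
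\[
M(1-M)\le M(\Sigma_++\Sigma_-)+\Sigma_0=2M\Sigma_++M\Sigma_0+\Sigma_0 .
\]
Therefore
\begin{equation}
M\le\gamma\partial_\gamma M+2M^2+2M\lambda\partial_\lambda M,\qquad\lambda\partial_\lambda M\le CM^2/\gamma .
\label{eq:AB}
\end{equation}

Suppose that $\E Z=\infty$ at $\lambda=1$. Then $\psi=M(1,\gamma)/\gamma$ is bounded below on $(0,1]$ and tends to infinity as $\gamma\to0$. By (\ref{eq:AB}), $-\psi'\le2\psi^2+C\psi^3\le C'\psi^3$. Hence $\psi^{-2}\le2C'\gamma$, that is,
\begin{equation}
M(1,\gamma)\ge c\sqrt\gamma .
\label{eq:root}
\end{equation}
The first inequality of (\ref{eq:AB}) can be written $1/\gamma\le\partial_\gamma\log M+(2/\gamma)\,\partial_\lambda(\lambda M)$. Integrate it over $[1,\lambda_1]\times[\gamma_0,\gamma_1]$, using (\ref{eq:root}) and the monotonicity of $M$ in both arguments:
\[
(\lambda_1-1)\log\frac{\gamma_1}{\gamma_0}\le(\lambda_1-1)\log\frac1{c\sqrt{\gamma_0}}+2\lambda_1M(\lambda_1,\gamma_1)\log\frac{\gamma_1}{\gamma_0}.
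\]
Let $\gamma_0\to0$ and then $\gamma_1\to0$. It follows that the survival probability at any $\lambda_1\in(1,2]$ is at least $(\lambda_1-1)/(4\lambda_1)$.

If $v<v'<w_c$, then (F1) gives $\lambda_1F(\cdot,v)\le F(\cdot,v')$ for some $\lambda_1>1$. So $\E Z=\infty$ at $v$ would imply survival at $v'$. This proves (i).

If $\E Z$ were finite at $w_c$, then $\E|\xi_T|<1$ for some $T$. By (\ref{eq:infl}) and the continuity of $F$, the same would hold at some $v>w_c$. Submultiplicativity would then force extinction at $v$, which is false. So (\ref{eq:root}) holds at $w_c$. Finally, $(1-e^{-\gamma Z})/\sqrt\gamma\le\sqrt Z$, so $\E Z^{1/2}<\infty$ would contradict (\ref{eq:root}) by dominated convergence. This proves (ii), except for extinction at $w_c$.

\subsection{A finite-size condition}

We follow Bezuidenhout and Grimmett (1990), in the form given by Liggett (1999). Suppose the network with weight $v$ survives with positive probability. Then $F(1,v)>0$. Call a birth mark {\it strong} if its label is below $F(1,v)$, so that one active neighbor suffices. Given $n$, there is a {\it full cube} at $(x,s)$ if all of $x+Q_n$ is active at time $s$.

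\begin{lemma}\label{lem:block}
For every $\varepsilon>0$ there are integers $r>n$ and a time $T$ with the following property. For the network started from $Q_n$ and confined to $Q_{r+2n+1}$, each of these events has probability greater than $1-\varepsilon$:
\begin{itemize}
\item[] (up) there is a full cube at $(x,T+1)$ for some $x\in\{0,\dots,r\}^d$;
\item[] (side) there is a full cube at $(x,s)$ for some $x\in\{r+n+1\}\times\{0,\dots,r\}^{d-1}$ and $s\le T+2$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\beta\in(0,1)$ with $\beta^{1/(d2^d)}<\varepsilon/2$. By ergodicity of the marks, almost surely $\xi^{\{x\}}$ survives for some $x$. So we can choose $n$ such that $\xi^{Q_n}$ dies with probability less than $\beta^2$. Let $K$ be large, depending on $n$ and $\varepsilon$. For the network started from $Q_n$ and confined to $Q_r$, let $X$ be the number of active sites at time $T$. Let $Y$ be the total active time of the sites of $Q_r\setminus Q_{r-1}$ up to time $T$.

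Condition on the marks in $Q_r\times[0,T]$. If $X,Y\le K$, the unconfined network dies with a probability bounded below in terms of $K$ alone. Indeed, with probability at least $e^{-2dF_*K}$, no site outside $Q_r$ has a birth mark before $T$ while a neighbor is active. With probability at least $e^{-CK}$, the $X$ remaining sites then die within unit time, with no birth marks on them or their neighbors.

Take any increasing sequences $r_i,T_i\to\infty$. By L\'evy's zero-one law, on survival the event $\{X,Y\le K\}$ occurs only finitely often. Events that decrease with the birth marks and increase with the death marks are positively correlated, by the Harris--FKG inequality (Last and Penrose 2017). Hence
\[
\limsup_i\PP(X\le K)\,\PP(Y\le K)<\beta^2 .
\]
The same zero-one argument shows that $|\xi^{Q_n}_T|\to\infty$ along the integers on survival. So $\PP(X\le K)<\beta$ if the integer $T$, and then $r$, is large. For fixed $r$ this probability is continuous in $T$ and tends to one. We can therefore choose the sequences so that $\PP(X\le K)=\beta$. We fix a late term, for which also $\PP(Y\le K)<\beta$.

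Let $X^+$ be the part of $X$ in $\{0,\dots,r\}^d$, and $Y^+$ the part of $Y$ in $\{r\}\times\{0,\dots,r\}^{d-1}$. By symmetry and positive correlation,
\[
\PP\big(X^+\le K/2^d\big)^{2^d}\le\beta,\qquad\PP\big(Y^+\le K/(d2^d)\big)^{d2^d}\le\beta .
\]
So both of these probabilities are less than $\varepsilon/2$.

An active site in a translate of $Q_n$ fills that translate in unit time with probability at least $q_n>0$. It suffices that the cube has no death marks, and has strong birth marks in a suitable order. Among the $X^+$ sites, at least $X^+/(2n+1)^d$ are centers of disjoint cubes. This gives (up) for $K$ large.

For $x\in\{r\}\times\{0,\dots,r\}^{d-1}$ and an integer $0\le i<T$, let $y_{x,i}$ be the active time of $x$ in $[i,i+1)\cap[0,T]$. The cube $x+(n+1)e_1+Q_n$ contains $x+e_1$ and lies outside $Q_r$. Ask that it has no death marks in $[i,i+2]$, that $x+e_1$ has a strong birth mark during the active time just counted, and that strong marks fill the cube during $[i+1,i+2]$. Given the marks in $Q_r$, this has probability at least $q_n'y_{x,i}$, with $q_n'>0$. These events are independent within each residue class of $x$ modulo $2n+1$ and $i$ modulo $2$. Some class has $\sum y_{x,i}\ge Y^+/[2(2n+1)^d]$. This gives (side) for $K$ large.
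\end{proof}

\subsection{Renormalizing the network}

Put $\sigma=r+n+1$ and $\tau=T+2$. For $z\in\Z^d$ define the cell $C_z=\sigma z+Q_r$ and its neighborhood $H_z=\sigma z+Q_{3\sigma}$. Let $z'$ be $z$ or a neighbor of $z$. Suppose there is a full cube centered in $C_z$ at a time in $[0,\tau]$.

If $z'\ne z$, apply (side) in the direction $z'-z$. Then apply (up) until the time lies in $[3\tau,4\tau]$, which takes at most six steps. At each step, use reflections to point the free displacements toward the middle of the cell. By the strong Markov property, with probability at least $1-7\varepsilon$ this produces a full cube centered in $C_{z'}$ at a time in $[3\tau,4\tau]$. It uses only sites of $H_z\cap H_{z'}$.

Call a configuration $\zeta$ {\it ready at} $z$ if the network started from $\zeta\cap H_z$ and confined to $H_z$ has probability at least $1-\sqrt\varepsilon$ of showing a full cube centered in $C_z$ during $[0,\tau]$. This property is increasing in $\zeta$, and the empty configuration does not have it.

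Let $\zeta$ be ready at $z$, and let $\zeta'$ be the state of that confined network at time $3\tau$. Then
\begin{equation}
\PP(\zeta'\text{ is not ready at }z')\le\sqrt\varepsilon+7\varepsilon/\sqrt\varepsilon=8\sqrt\varepsilon .
\label{eq:ready}
\end{equation}
The first term bounds the probability that no full cube appears by time $\tau$. If one does appear and $\zeta'$ is not ready at $z'$, then the steps above fail with conditional probability at least $\sqrt\varepsilon$, given the marks up to time $3\tau$. This gives the second term.

Now let $\Gamma\subset\Z^d$, and run the network in a region that contains $H_z$ for all $z\in\Gamma$. Call $(z,i)$ {\it closed} if the configuration at time $3\tau i$ is ready at $z$, but its evolution confined to $H_z$ is, a time $3\tau$ later, not ready at $z$ or at some neighbor of $z$. Otherwise call it open. Readiness passes from an open pair $(z,i)$ to $z$ and all its neighbors at step $i+1$.

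Given the past, the closed events at step $i$ are independent within each residue class of $z$ modulo $7$. By (\ref{eq:ready}), any $k$ given pairs are therefore all closed with probability at most $[8(2d+1)\sqrt\varepsilon\,]^{k/7^d}$. We fix $\varepsilon\le1/4$ so that this is at most $10^{-3k}$.

\begin{lemma}\label{lem:path}
Let $z_0,\dots,z_J$, with $J\le\infty$, be a self-avoiding nearest-neighbor path in $\Gamma$. Let $p_0\le J$ and $I\ge2p_0$ be integers. If the initial configuration is ready at $z_0$, then the configuration at time $3\tau I$ is ready at $z_{p_0}$ with probability at least $0.8-(I+1)10^{-(J-p_0)}$.
\end{lemma}

\begin{proof}
We use the Lipschitz percolation argument of Dirr {\it et al.}\ (2010). On $\Z\times\{0,\dots,I\}$, call $(p,i)$ closed if $0\le p\le J$ and $(z_p,i)$ is closed. Put $\bar p(i)=\min(\lfloor i/2\rfloor,p_0)$. Allow a {\it vertical} step $(p,i)\to(p+1,i)$ if the new site is closed. Always allow a {\it diagonal} step $(p,i)\to(p-1,i\pm1)$. Let $\pi(i)-1$ be the largest $p$ such that $(p,i)$ can be reached from the set $\{(p',i'):p'<\bar p(i')\}$. Then $\pi(i)\ge\bar p(i)$, the site $(\pi(i),i)$ is open, and $|\pi(i+1)-\pi(i)|\le1$.

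Suppose a self-avoiding sequence of $j$ vertical and $j'$ diagonal steps reaches $(\bar p(i)+k'-1,i)$, where $k'\ge1$. Over the columns it crosses, $\bar p$ changes by at most $(j'+1)/2$, so $j-j'\ge k'-(j'+1)/2$. Thus $j\ge k'$ and $j+j'<3j$. There are at most $27^j$ such sequences with a given endpoint, and each needs $j$ distinct closed sites. Summing over $k'$ and $j$, for $k\ge1$,
\[
\PP\big(\pi(i)\ge\bar p(i)+k\big)\le\sum_{j\ge k}j\,(0.027)^j\le10^{-k}.
\]
So with the stated probability $\pi(0)=0$, $\pi(I)=p_0$, and $0\le\pi\le J$ throughout. Readiness then passes along the pairs $(z_{\pi(i)},i)$.
\end{proof}

\noindent{\it Extinction at $w_c$.} Suppose the network survives at $w_c$ with positive probability. The two events of Lemma~\ref{lem:block} involve a bounded region of space-time. So they still have probability greater than $1-\varepsilon$ at some $v\in(0,w_c)$. The renormalization used only these two bounds. Lemma~\ref{lem:path}, with $J=\infty$ and $p_0=0$, shows that $\xi^{Q_n}$ survives at $v$ with probability at least $0.8$. A single site fills $Q_n$ with positive probability, so this contradicts the definition of $w_c$. The process makes finitely many jumps in bounded time, so the critical avalanche is bounded. This completes (ii).

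\medskip\noindent{\it Activity in a cube.} Let $v>w_c$, $R'=\lfloor R/(10\sigma)\rfloor$ and $\Gamma=\{1,\dots,4R'\}^d$. The sets $H_z$, $z\in\Gamma$, fit in a cube of side $R$. Take $z\in\Gamma$ with last coordinate at most $R'$, and $z'\in\Gamma$ with last coordinate in $(R',2R']$.

We build a self-avoiding path from $z$. It moves by a shortest route within its layer to the point below $z'$. It then rises through $z'$ to layer $2R'+1$, moves to a corner of that layer, and snakes through all the higher layers. On this path $z'$ has index $p_0\le4dR'$, and $J-p_0\ge(R')^d$.

A single active site in $C_z$ makes the configuration ready at $z$ at time $1$ with probability at least $q_n$. Given this, Lemma~\ref{lem:path} shows that the configuration is ready at $z'$ at time $1+3\tau I$ with probability at least $0.7$, provided $8dR'\le I<10^{(R')^d-1}$. A full cube centered in $C_{z'}$ then appears within time $\tau$ with probability at least $1/2$. Its center stays active for a further unit of time with probability $e^{-\alpha}$.

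So each such pair $(z',I)$ contributes at least a constant to the expected activity. Each site lies in at most $2^d$ cells. Summing over $z'$ and $I$ gives an expected activity of at least $cR^dT$ up to any time $T\in[CR,e^{cR^d}]$. This holds from every site of the cells $C_z$ above, and there are at least $cR^d$ such sites. This proves (iii). \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aizenman M and Barsky D J 1987 Sharpness of the phase transition in percolation models {\it Commun. Math. Phys.} {\bf 108} 489

Aizenman M and Jung P 2007 On the critical behavior at the lower phase transition of the contact process {\it ALEA} {\bf 3} 301

Bak P, Tang C and Wiesenfeld K 1988 Self-organized criticality {\it Phys. Rev.} A {\bf 38} 364

B\'erard J, Dembin B and Mar\^ech\'e L 2025 Sharpness for monotone absorbing interacting particle systems, preprint

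Bezuidenhout C and Gray L 1994 Critical attractive spin systems {\it Ann. Probab.} {\bf 22} 1160

Bezuidenhout C and Grimmett G 1990 The critical contact process dies out {\it Ann. Probab.} {\bf 18} 1462

Bezuidenhout C and Grimmett G 1991 Exponential decay for subcritical contact and percolation processes {\it Ann. Probab.} {\bf 19} 984

Bonachela J A and Mu\~noz M A 2009 Self-organization without conservation: true or just apparent scale-invariance? {\it J. Stat. Mech.} P09009

Campailla C and Swart J M 2026 Equivalence of finite and infinite survival and sharpness of the phase transition for additive particle systems, arXiv:2611.11441

Cerf R and Forien N 2019 Some toy models of self-organized criticality in percolation, arXiv:1912.06639

Cerf R and Gorny M 2016 A Curie--Weiss model of self-organized criticality {\it Ann. Probab.} {\bf 44} 444

Cowan J D, Neuman J and van Drongelen W 2012 Self-organized criticality in a network of interacting neurons, arXiv:1209.3829

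Dickman R, Vespignani A and Zapperi S 1998 Self-organized criticality as an absorbing-state phase transition {\it Phys. Rev.} E {\bf 57} 5095

Dirr N, Dondl P W, Grimmett G R, Holroyd A E and Scheutzow M 2010 Lipschitz percolation {\it Electron. Commun. Probab.} {\bf 15} 14

Forien N 2020 A planar Ising model of self-organized criticality, arXiv:2002.08337

Gil L and Sornette D 1996 Landau--Ginzburg theory of self-organized criticality {\it Phys. Rev. Lett.} {\bf 76} 3991

Harris T E 1974 Contact interactions on a lattice {\it Ann. Probab.} {\bf 2} 969

H\'enard O 2026 Avalanche sharpness and the stationary state of the Bak--Sneppen model on $\Z^d$, arXiv:2611.21862

Hoffman C, Johnson T, Junge M and Meisel J 2026 Activated random walk exhibits self-organized criticality, arXiv:2605.00207

Last G and Penrose M 2017 {\it Lectures on the Poisson Process} (Cambridge University Press)

Levina A, Herrmann J M and Geisel T 2007 Dynamical synapses causing self-organized criticality in neural networks {\it Nature Phys.} {\bf 3} 857

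Liggett T M 1999 {\it Stochastic Interacting Systems: Contact, Voter and Exclusion Processes} (Springer)

R\'ath B and T\'oth B 2009 Erd\H{o}s--R\'enyi random graphs + forest fires = self-organized criticality {\it Electron. J. Probab.} {\bf 14} 1290

Sornette D, Johansen A and Dornic I 1995 Mapping self-organized criticality onto criticality {\it J. Phys. I France} {\bf 5} 325

Virkar Y S, Shew W L, Restrepo J G and Ott E 2016 Feedback control stabilization of critical dynamics via resource transport on multilayer networks {\it Phys. Rev.} E {\bf 94} 042310

Virkar Y S, Restrepo J G, Shew W L and Ott E 2018 Dynamic regulation of resource transport induces criticality in interdependent networks of excitable units, arXiv:1802.02261

Vogels T P, Sprekeler H, Zenke F, Clopath C and Gerstner W 2011 Inhibitory plasticity balances excitation and inhibition in sensory pathways and memory networks {\it Science} {\bf 334} 1569

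Zierenberg J, Wilting J and Priesemann V 2018 Homeostatic plasticity and external input shape neural network dynamics {\it Phys. Rev.} X {\bf 8} 031018

}
\end{document}
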